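\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\Pr{\mathop{\rm Pr}\nolimits}
\def\CC{{\mathcal C}} \def\WW{{\mathcal W}} \def\RR{{\mathbb R}}
\def\X{{\mathbf X}} \def\Z{{\mathbf Z}} \def\V{{\mathbf V}}
\def\W{{\mathbf W}} \def\S{{\mathbf S}} \def\B{{\mathbf B}}
\def\x{{\mathbf x}} \def\y{{\mathbf y}} \def\z{{\mathbf z}}
\def\w{{\mathbf w}} \def\s{{\mathbf s}} \def\p{{\mathbf p}}
\def\bb{{\mathbf b}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{On the Identifiable Part of an Unidentifiable Causal Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision often rests on a summary of causal effects, such as a risk difference or the name of the best treatment. We ask when such a summary is identifiable although the state-based effects behind it are not. The answer turns on whether the states of variables are known. Under arbitrary context-specific independencies and no state constraints, we show that unidentifiable effects on an outcome variable vary independently of one another, so no function that depends on them is identifiable. A local version characterizes all identifiable rational and analytic queries about several outcomes. With state constraints, the situation is reversed. The identifiable linear combinations of effects can then form any linear space with a basis of real algebraic vectors, and no other space. For example, $\Pr_{\x_1}(y)+\sqrt2\,\Pr_{\x_2}(y)$ can be the only identifiable combination of two effects, up to scale. One causal graph with twelve variables realizes all of these spaces.
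\end{abstract}

\section{Introduction}

A causal effect describes how an outcome responds to an intervention; e.g., how likely a patient is to recover when given a drug. It is \emph{identifiable} if the causal graph and the observational distribution determine it. Complete identification algorithms exist for interventional distributions \citep{HV06,SP06a} and for their conditionals \citep{SP06b,KEK23}. More effects become identifiable when the graph is supplemented with constraints \citep{CD25a}, in particular with context-specific independencies, or CSIs \citep{BFGK96,THK19,MJEK22}.

\citet{CD25b} showed that such constraints make the granularity of the question matter. Under CSIs, a \emph{state-based} effect $\Pr_\x(\y)$ may be identifiable for some states $\x,\y$ and not for others. Still more effects become identifiable under \emph{state constraints}, which list all the states of a variable.

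One can ask for less than a state-based effect. A physician may only need the difference $\Pr_x(y)-\Pr_{x'}(y)$, or only its sign. Can the unknown parts of several unidentifiable effects cancel, and if so, which cancellations are possible? Partial summaries are known to be identifiable under other kinds of assumptions: odds ratios under selection bias \citep{BP12}, and signs under monotonicity \citep{VR10}. The closest example we know is due to \citet{SRRS26}. They use context-specific assumptions on potential outcomes to identify the mean outcome of a treatment regime when no static treatment has an identifiable mean. To our knowledge, the possible cancellations have not been characterized, even for causal graphs without constraints.

Section~\ref{sec:def} formulates the question. Section~\ref{sec:csi} answers it when the only constraints are CSIs: nothing cancels except identical factors of the chain rule. The argument needs no identification algorithm, so it also covers CSIs with hidden contexts. Section~\ref{sec:state} adds state constraints and determines exactly which spaces of linear combinations can then be the identifiable ones. Section~\ref{sec:test} derives a complete test for graphs without constraints, and Section~\ref{sec:end} concludes. Proofs appear in Appendix~\ref{app}.

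\section{A Third Level of Identifiability}
\label{sec:def}

Let $G$ be a causal DAG with observed variables $\V$ and any number of hidden variables. Fix a topological order of all variables. Let $\CC$ be a finite set of CSIs and state constraints. The CSI $(W\indep P\mid\s)$, where $P$ is a parent of $W$ and $\s$ instantiates some other parents, says that the conditional probability table (CPT) of $W$ does not depend on $P$ when $\s$ holds.

A state is \emph{mentioned} if it occurs in $\CC$ or in one of the finitely many effects under discussion. A \emph{model} $\Theta$ gives each variable a finite state set containing its mentioned states, and a CPT, so that $\CC$ holds. Each observed variable must have at least two states, and $\Pr(\V)$ must be strictly positive. Two models are \emph{twins} if they have the same observed states and the same $\Pr(\V)$.

\begin{definition}[Query Identifiability]
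A \underline{query} is a function of finitely many causal effects. It is \underline{identifiable} wrt $\langle G,\V,\CC\rangle$ if it has the same value on any two twins where it is defined. Two queries are \underline{equivalent} if they agree on every model.
\end{definition}

We express queries using the following building blocks.

\begin{definition}
An \underline{arm} at an observed variable $Y$ is a distribution $\Pr_\x(Y\mid\z)$, where $\X,\Z,\{Y\}$ are disjoint subsets of $\V$ and all variables in $\Z$ precede $Y$. Its \underline{entries} are the numbers $\Pr_\x(y\mid\z)$.\footnote{Mentioning further states does not affect whether arms are identifiable or equivalent. As in \citep{CD25b}, one can create a new state by splitting an old one in a fixed ratio and letting all children treat the two parts alike. This preserves CSIs and twins.}
\end{definition}

Entries lie in $(0,1)$, since $\Pr_\x(y,\z)\ge\Pr(\x,y,\z)>0$ for every $y$. If we list the outcomes in topological order, every state-based effect is a product of entries:
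\begin{equation}
\Pr_\x(y_1,\dots,y_k)=\prod_{j=1}^k\Pr_\x(y_j\mid y_1,\dots,y_{j-1}).
\label{eq:chain}
\end{equation}
Hence the probability of a finite event, a risk difference, an odds ratio and a conditional effect are all rational functions of entries. Linear queries will receive special attention.

\begin{definition}
Let $\x_1,\dots,\x_n$ be treatments and $y$ a state of one outcome variable. A \underline{contrast} is a query $\sum_i c_i\Pr_{\x_i}(y)$ with $c\in\RR^n$; the coefficients need not sum to zero. The \underline{contrast space} is the linear space of all $c$ whose contrast is identifiable.
\end{definition}

State-based identifiability tells us which coordinate axes lie in the contrast space. We want to know what else this space can contain.

\section{The Impact of CSI Constraints on Query Identifiability}
\label{sec:csi}

In this section $\CC$ contains only CSIs. It may be empty, and its contexts may involve hidden variables. The values of arms on twins are subject to two obvious restrictions: equivalent arms agree within a model, and identifiable arms agree across the twins. Our first result says that there are no others.

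\begin{theorem}
\label{thm:one}
Let $\alpha_1,\dots,\alpha_m$ be pairwise inequivalent arms at $Y$. Let $\Omega$ be a finite set of at least two states that contains the mentioned states of $Y$. Choose any positive distributions $\sigma_i,\sigma'_i$ on $\Omega$ such that $\sigma_i=\sigma'_i$ whenever $\alpha_i$ is identifiable. Then there are twins $\Theta,\Theta'$ in which $Y$ has state set $\Omega$ and
\[
\alpha_i(\Theta)=\sigma_i,\qquad\alpha_i(\Theta')=\sigma'_i\qquad(i=1,\dots,m).
\]
Consequently, an arbitrary function of $\alpha_1,\dots,\alpha_m$ is identifiable iff it does not depend on the unidentifiable ones. This remains true if $Y$ is constrained to have state set $\Omega$.
\end{theorem}

Suppose, for example, that a hospital compares two inequivalent treatments and that one of the two recovery rates is unidentifiable. Then their difference, their ratio, their odds ratio and the identity of the better treatment are all unidentifiable, whatever the graph and the CSIs. If both rates are unidentifiable, some observational distribution is compatible with the rates $(0.01,0.99)$ and also with $(0.99,0.01)$.

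Entries at different variables do not enjoy this much freedom, since they obey inequalities such as $\Pr_x(y)\ge\Pr(x)\Pr(y\mid x)$. They are still free locally, which suffices for analytic queries.

\begin{theorem}
\label{thm:many}
Let $e_1,\dots,e_m$ be pairwise inequivalent entries, at any variables, of which exactly the first $k$ are identifiable. As $\Theta,\Theta'$ range over twins, the vectors
\[
\bigl(e_1(\Theta),\dots,e_m(\Theta),\ e_{k+1}(\Theta'),\dots,e_m(\Theta')\bigr)
\]
cover a nonempty open set. Consequently, if $f$ is a quotient of real-analytic functions on $(0,1)^m$, then $f(e_1,\dots,e_m)$ is identifiable iff $f$ does not depend on its last $m-k$ arguments.
\end{theorem}

Combining this with Equation~\eqref{eq:chain} settles the usual effect measures.

\begin{corollary}
\label{cor:measures}
Let $q_1,\dots,q_n$ be pairwise inequivalent state-based effects, possibly with different treatment and outcome variables.
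\begin{enumerate}
\item[(i)] A sum $\sum_i c_iq_i$ with all $c_i\ne0$ is identifiable iff every $q_i$ is.
\item[(ii)] The odds ratio $\frac{q_1(1-q_2)}{q_2(1-q_1)}$ is identifiable iff $q_1$ and $q_2$ are.
\item[(iii)] The risk ratio $q_1/q_2$ is identifiable iff $q_1$ and $q_2$ have the same unidentifiable factors in Equation~\eqref{eq:chain}, up to equivalence.
\end{enumerate}
\end{corollary}

In particular, only finitely many contrast spaces are possible for each $n$.

\begin{corollary}
\label{cor:spaces}
The contrast spaces that occur under CSIs alone are exactly the spaces $\{c:\sum_{i\in J}c_i=0\text{ for all }J\in\mathcal J\}$, where $\mathcal J$ is a family of disjoint subsets of $\{1,\dots,n\}$.
\end{corollary}

\section{The Impact of State Constraints on Query Identifiability}
\label{sec:state}

A single state constraint can overturn these conclusions. Consider a drug $X$ and a receptor status $A$, both roots. Surgery $T$ depends on $A$ and on hidden frailty $U$, and recovery $Y$ depends on $X,A,T,U$. Receptor-positive patients are assigned surgery by protocol, so $(T\indep U\mid\mathit{pos})$. The drug does nothing for receptor-negative patients, so $(Y\indep X\mid\mathit{neg})$. If these are the only states of $A$, then
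\[
\Pr_{x,t}(y)-\Pr_{x',t}(y)=\Pr(\mathit{pos})\,\bigl[\Pr(y\mid x,t,\mathit{pos})-\Pr(y\mid x',t,\mathit{pos})\bigr].
\]
The difference is identifiable. Neither of its terms is, because surgery remains confounded among receptor-negative patients.

It may also happen that the better treatment is identifiable while the difference is not. Let a binary $A$ now record whether a tumor remains after surgery, with $T\to A$ confounded. Let $Y$ have parents $X$ and $A$ only, and assume $(Y\indep X\mid\mathit{gone})$. The same difference equals
\[
\Pr_t(\mathit{remains})\,\bigl[\Pr(y\mid x,\mathit{remains})-\Pr(y\mid x',\mathit{remains})\bigr].
\]
The first factor is unidentifiable but positive, so the sign is identifiable.

State constraints can even help without CSIs, although they do not help state-based effects in semi-Markovian graphs \citep{CD25b}. Take $X\to A\to Y$ with $X\to A$ confounded and $A$ binary. Wherever the left side is defined,
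\[
\frac{\Pr_x(y)-\Pr_{x'}(y)}{\Pr_x(y')-\Pr_{x'}(y')}=\frac{\Pr(y\mid a)-\Pr(y\mid a')}{\Pr(y'\mid a)-\Pr(y'\mid a')}.
\]
By Theorem~\ref{thm:one}, all three queries become unidentifiable when the constraint on $A$ is dropped.

We next determine how far this phenomenon goes for contrasts. We use the two graphs in Table~\ref{tab:graphs}. The graphs and their state constraints stay fixed, and only the CSIs vary. All contexts are observed. The treatments are $\x_i=(X{=}x_i,T{=}1)$ and the outcome is $Y{=}1$.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
variable & parents in $G_1$ & parents in $G_2$ & state constraint\\
\midrule
$A$ & $X,U$ & $X,U,H,H'$ & $\{0,1,2\}$\\
$B$ & $S,U$ & $S,H$ & $\{0,1\}$\\
$B'$ & (absent) & $S',H'$ & $\{0,1\}$\\
$T$ & $X,S,A,B,U$ & $X,S,S',A,B,B',U$ & none\\
$R$ & $T,U$ & $T,U$ & $\{0,1\}$\\
$Y$ & $A,R$ & $A,R$ & none\\
\bottomrule
\end{tabular}
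\caption{Two causal graphs. The variables $X,S,S'$ are observed roots and $U,H,H'$ are hidden roots. No root has a state constraint.}
\label{tab:graphs}
\end{table}

\begin{theorem}
\label{thm:rational}
Let $L\subseteq\RR^n$ be a linear space with a rational basis. There are CSIs on $G_1$ for which $L$ is the contrast space. Moreover, for any choice of state sets and almost every model $\Theta$, each contrast outside $L$ is nonconstant on the twins of $\Theta$.
\end{theorem}

For example, with three doses, the curvature $\Pr_{\x_1}(y)-2\Pr_{\x_2}(y)+\Pr_{\x_3}(y)$ can be identifiable while no recovery rate and no difference between two doses is.

Graphs, CSIs and state constraints contain no numerical constants, so one might expect every contrast space to be rational. This is false.

\begin{theorem}
\label{thm:algebraic}
For a linear space $L\subseteq\RR^n$, the following are equivalent.
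\begin{enumerate}
\item[(i)] $L$ is a contrast space for some causal graph, CSIs and state constraints.
\item[(ii)] $L$ has a basis whose entries are real algebraic numbers.
\item[(iii)] $L$ is the contrast space for some CSIs on $G_2$.
\end{enumerate}
\end{theorem}

Thus $\Pr_{\x_1}(y)+\sqrt2\,\Pr_{\x_2}(y)$ can be identifiable while no nonzero rational combination of the two effects is. If $\Pr_{\x_1}(y)+\pi\Pr_{\x_2}(y)$ is identifiable, however, then both effects must be.

In both constructions the vector of effects can take any value in $(0,1)^n$, so the identifiable contrasts do not come from identities among the effects. The constructions differ in how often identification fails. In $G_1$, contrasts outside $L$ are undetermined almost everywhere. In $G_2$, they are undetermined only at observational distributions that satisfy certain polynomial equations, which is how the irrational numbers enter.

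\section{Testing Query Identifiability Without Constraints}
\label{sec:test}

Theorem~\ref{thm:many} reduces the identifiability of a query to two questions about arms: which are identifiable, and which are equivalent. Suppose $\CC$ is empty and $G$ is semi-Markovian. States can then be renamed freely, so an arm is identifiable iff $\Pr_\X(Y\mid\Z)$ is. This is decided by the \textsc{idc} algorithm of \citet{SP06b}; see \citet{KEK23} for its completeness under positivity. For a common set of treatment variables, the second question is answered by d-separation.

\begin{proposition}
\label{prop:equiv}
Let $\CC$ be empty, and let $\x,\x'$ instantiate the same variables $\X$. Let $\S$ be the variables to which $\x\z$ and $\x'\z'$ assign the same state. The arms $\Pr_\x(Y\mid\z)$ and $\Pr_{\x'}(Y\mid\z')$ are equivalent iff $\S$ d-separates $Y$ from $(\X\cup\Z\cup\Z')\setminus\S$ after the edges into $\X$ are removed.
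\end{proposition}

This gives a sound and complete test for any rational query built from effects of $\X$:
\begin{enumerate}
\item Expand each effect using Equation~\eqref{eq:chain}.
\item Give two entries the same symbol iff they are the same entry of equivalent arms.
\item Reduce the resulting fraction to lowest terms.
\item Accept iff \textsc{idc} identifies every symbol that remains.
\end{enumerate}
On acceptance, substituting the formulas returned by \textsc{idc} yields an identifying formula for the query.

\section{Conclusion}
\label{sec:end}

We asked what can be identified about causal effects that are themselves unidentifiable. Without state constraints, an identifiable analytic query is always a function of identifiable chain-rule factors. With state constraints and CSIs, any real algebraic space of contrasts can be exactly the identifiable one. An algorithm that tests effects one at a time is therefore incomplete for contrasts in that setting, however well it handles each effect.

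We have not given a procedure that decides identifiability or equivalence of arms under general CSIs. We also leave open the classification of nonlinear queries under state constraints, and of contrast spaces under state constraints without CSIs.

\appendix
\section{Statements and Proofs}
\label{app}

\subsection{Results Without State Constraints}

We run many copies of a model side by side and then recode the outcome. The use of products to separate the terms of a sum is borrowed from the theory of homomorphism counts \citep{L67,CDM17}. Recoding is garbling in the sense of \citet{B53}.

The \emph{product} $\Theta\otimes\tilde\Theta$ has pairs of states as its states, and CPTs
\[
\theta_{(w,\tilde w)\mid(\p,\tilde\p)}=\theta_{w\mid\p}\,\tilde\theta_{\tilde w\mid\tilde\p}.
\]
For each mentioned state $s$, the pair $(s,s)$ is renamed $s$.

Let $K$ be a positive stochastic matrix from the states of $Y$ to a set $\Omega$ as in Theorem~\ref{thm:one}. The \emph{recoding} $\Theta K$ keeps the CPTs of the variables before $Y$ and multiplies the CPT of $Y$ by $K$. It gives every variable after $Y$ a uniform CPT.

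\begin{lemma}
\label{lem:ops}
Let $\CC$ contain only CSIs. Products and recodings of models are models, and both operations preserve twins. Every arm satisfies $\alpha(\Theta\otimes\tilde\Theta)=\alpha(\Theta)\otimes\alpha(\tilde\Theta)$. An arm at $Y$ satisfies $\alpha(\Theta K)=\alpha(\Theta)K$. For an arm at any other variable, $\alpha(\Theta K)$ does not depend on $K$.
\end{lemma}

\begin{proof}
If the context of $(W\indep P\mid\s)$ holds in a product, it holds in both coordinates. Neither factor of the CPT of $W$ then depends on $P$, so the CSI is satisfied. The observational distribution of the product is the product of the two observational distributions, which gives positivity and preserves twins. Intervening or conditioning on mentioned states acts on each coordinate separately, which gives the formula for arms.

In a recoding, equal rows of the CPT of $Y$ remain equal, and uniform CPTs satisfy every CSI. The new $\Pr(\V)$ is obtained from the old one by summing out the variables after $Y$, applying $K$ to $Y$, and appending independent uniform variables. It is therefore positive and determined by the old $\Pr(\V)$ and $K$. Arms before $Y$ are unchanged and arms after $Y$ are uniform. An arm at $Y$ conditions only on earlier variables, so it is multiplied by $K$.
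\end{proof}

\begin{lemma}
\label{lem:interp}
Let $\rho_1,\dots,\rho_r$ be distinct distributions on a finite set, and let $\tau_1,\dots,\tau_r$ be positive distributions on $\Omega$. For some $N$, there is a positive stochastic matrix $K$ with $\rho_i^{\otimes N}K=\tau_i$ for all $i$. The same $N$ works for all tuples of distributions near $(\tau_1,\dots,\tau_r)$.
\end{lemma}

\begin{proof}
Label each sample of size $N$ by an index $j$ for which $\rho_j$ is closest to the empirical distribution. Let $M_{ij}$ be the probability that a sample from $\rho_i$ is labeled $j$. By the law of large numbers, $M$ tends to the identity as $N\to\infty$.

Let $\tau$ be the matrix with rows $\tau_i$. For large $N$, the matrix $M^{-1}\tau$ exists and is positive, and it stays positive under small changes of $\tau$. Its rows sum to one because those of $M$ and $\tau$ do. Let $K$ send each sample labeled $j$ to row $j$ of $M^{-1}\tau$. Then $\rho_i^{\otimes N}K$ is row $i$ of $MM^{-1}\tau=\tau$.
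\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
For twins $\Theta,\Theta'$, consider the list consisting of $\alpha_i(\Theta)$ for all $i$ and $\alpha_i(\Theta')$ for all unidentifiable $\alpha_i$. Any two positions of this list differ for some pair of twins. If the positions concern different arms, take a model in which these arms differ as its own twin. If they concern the same arm, use its unidentifiability.

Take the product of these finitely many pairs of twins. A product distribution determines its factors, so by Lemma~\ref{lem:ops} we obtain twins $\Theta_0,\Theta'_0$ whose list consists of distinct distributions. (If the list has only one position, any twins will do.) Apply Lemma~\ref{lem:interp} to this list with targets $\sigma_i$ and $\sigma'_i$. The twins $\Theta_0^{\otimes N}K$ and $(\Theta'_0)^{\otimes N}K$ take the required value at every position. For identifiable $\alpha_i$, the value in the second twin is automatically $\sigma_i=\sigma'_i$.

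A function of the identifiable arms is identifiable. Any other function differs on two tuples $\sigma,\sigma'$ that agree on the identifiable arms, and hence differs on the twins just built. These twins satisfy the constraint that $Y$ has state set $\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Group the coordinates of the displayed vector into blocks, one for each variable at which some $e_i$ is an entry. Consider the block of $Y$. Let $\Omega$ consist of the mentioned states of $Y$ and one more state. Choose one representative from each equivalence class of the arms in this block, and apply the preceding construction to the representatives. Keep $N$ fixed and let the targets vary near the uniform distribution.

Inequivalent entries in the block differ in their state or in their representative. An unidentifiable entry has an unidentifiable representative. The extra state absorbs the normalization of each target. Hence the coordinates of the block vary freely over a nonempty open set $O_Y$. By Lemma~\ref{lem:ops}, all other blocks stay at positive constants.

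Now take one pair of twins from each of these families and form their product. Entries multiply under products. So the resulting vectors cover a coordinatewise rescaling of $\prod_Y O_Y$, which is open.

Finally, let $f=g/h$ with $g,h$ analytic, and write its arguments as $(a,b)$, where $a$ holds the first $k$. If the query is identifiable, the analytic function
\[
h(a,b)\,h(a,b')\,\bigl[g(a,b)h(a,b')-g(a,b')h(a,b)\bigr]
\]
vanishes on a nonempty open set. It therefore vanishes on all of $(0,1)^{2m-k}$, so $f(a,b)=f(a,b')$ whenever both are defined. The converse is immediate.
\end{proof}

The families in this proof also show that an entry is identifiable iff its arm is, and that two entries are equivalent iff they are the same entry of equivalent arms. Section~\ref{sec:test} uses both facts.

\begin{proof}[Proof of Corollary~\ref{cor:measures}]
By Equation~\eqref{eq:chain}, the $q_i$ are distinct nonconstant monomials in pairwise inequivalent entries. A linear combination of distinct monomials with nonzero coefficients is free of a variable iff each monomial is. A ratio of monomials is free of a variable iff the two exponents agree. Theorem~\ref{thm:many} now gives (i) and (iii).

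For (ii), suppose an unidentifiable entry $e$ occurs. Write $q_1=ae^r$ and $q_2=a'e^{r'}$, where $a,a'$ are free of $e$ and $(r,r')\ne(0,0)$. The odds ratio is
\[
\frac{a}{a'}\,e^{r-r'}\,\frac{1-a'e^{r'}}{1-ae^r}.
\]
If this does not depend on $e$, letting $e\to0$ shows that $r=r'$ and that its value is $a/a'$. It follows that $a=a'$, which contradicts the inequivalence of $q_1$ and $q_2$.
\end{proof}

The next proof uses a standard kind of twins for a confounded edge $T\to Y$. Let $U\in\{+1,-1\}$ with $\Pr(u)=\frac12+u\eta$, and let $T$ be binary with $\theta_{t\mid u}=1/(4\Pr(u))$. Let $Y$ indicate $U=+1$ when $T=t$, and be a fair coin otherwise. For all small $\eta$, the pair $(T,Y)$ is uniform, while $\Pr_t(Y{=}1)=\frac12+\eta$. Placing these twins on the confounded edge, within the receptor-negative stratum in the first case, also verifies the unidentifiability claims in the three examples of Section~\ref{sec:state}.

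\begin{proof}[Proof of Corollary~\ref{cor:spaces}]
By Corollary~\ref{cor:measures}(i), a contrast space has the stated form, with $\mathcal J$ the equivalence classes of unidentifiable effects.

Conversely, extend $\mathcal J$ to a partition by adding singletons. Let $X$ be a root with one state for each block, and let $X'$ be an isolated variable with states $1,\dots,n$. Let $T$ have parents $X,U$ and let $Y$ have parents $X,T,U$, with $U$ hidden. Impose $(T\indep U\mid X{=}J)$ for each added singleton $J$. Let $\x_i$ set $X$ to the block of $i$, $X'$ to $i$, and $T$ to $t$.

Two of these effects are equivalent iff they share a block. The effect for an added singleton $J$ equals $\Pr(y\mid J,t)$. The effects for $J\in\mathcal J$ are unidentifiable: use the twins above when $X=J$, and fair coins for $T$ and $Y$ otherwise.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:equiv}]
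Remove the edges into $\X$, give $\X$ any positive CPTs, and call the resulting distribution $\bar P$. Then $\Pr_\x(Y\mid\z)=\bar P(Y\mid\x,\z)$. Under the stated d-separation, both arms equal $\bar P(Y\mid\s)$, where $\s$ is the shared instantiation of $\S$.

Conversely, suppose the arms are equivalent. Fix a model and two instantiations $\p,\tilde\p$ of $\X\cup\Z$ that differ only at a variable $W\notin\S$. After splitting a state, we may assume that $W$ has a third state. Rename states so that $\p$ becomes $\x\z$ and the state of $W$ in $\x'\z'$, if there is one, is that third state. Now exchange the names of the states of $W$ in $\p$ and $\tilde\p$. The second arm is unchanged, while the first changes from $\bar P(Y\mid\p)$ to $\bar P(Y\mid\tilde\p)$. These two distributions are therefore equal.

Hence $\bar P(Y\mid\X,\Z)$ depends only on $\S$ in every model, and likewise for $\Z'$. Almost every parameterization of a discrete Bayesian network has only the independencies given by d-separation \citep{M95}. The stated d-separation follows.
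\end{proof}

\subsection{Results With State Constraints}

We first describe what the two constructions share. Let $\S=S$ and $\B=B$ in $G_1$, and let $\S=(S,S')$ and $\B=(B,B')$ in $G_2$. Write $\W=(X,\S,A,\B)$.

We always impose $(Y\indep R\mid A{=}0)$, $(Y\indep R\mid A{=}2)$ and $(Y\indep A\mid R{=}0)$. Thus $\Pr(Y{=}1\mid a,r)$ has one value $\gamma_1$ at $a=r=1$ and a common value $\gamma_0$ elsewhere. Both values are identifiable.

The remaining CSIs come from \emph{links}. A link is a tuple $(x,\s,E,F)$, where $E$ is a set of states of $A$ and $F$ is a set of states of $\B$. It imposes $(T\indep U\mid\w)$ for every $\w=(x,\s,a,\bb)$ such that exactly one of $a\in E$ and $\bb\in F$ holds. Let $\WW$ be the set of all contexts $\w$ arising from the links. Define
\begin{align*}
q_i&=\Pr_{X=x_i,T=1}(Y{=}1),\\
m_x(E)&=\Pr_{T=1}(A\in E,R{=}1\mid x),\\
n_\s(F)&=\Pr_{T=1}(\B\in F,R{=}1\mid\s).
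\end{align*}
Since $X$ is a root,
\begin{equation}
q_i=\gamma_0+(\gamma_1-\gamma_0)\,m_{x_i}(\{1\}).
\label{eq:q}
\end{equation}
Models whose CPTs ignore the hidden variables already attain every $q\in(0,1)^n$.

For twins, let $\Delta$ denote the difference between their values. The contrast space is the orthogonal complement of the set of all vectors $\Delta q$. To realize $L$, we must make these vectors span $L^\perp$.

\begin{lemma}
\label{lem:link}
For every link $(x,\s,E,F)$ and all twins, $\Delta m_x(E)=\Delta n_\s(F)$.
\end{lemma}

\begin{proof}
For $\w\in\WW$, the CSI gives $\Pr(u\mid\w,T{=}1)=\Pr(u\mid\w)$. Hence
\[
\Pr_{T=1}(\w,R{=}1)=\Pr(\w)\Pr(R{=}1\mid\w,T{=}1),
\]
which is identifiable. Under the intervention $T{=}1$, the root $X$ is not an ancestor of $\B$ or $R$, and the roots $\S$ are not ancestors of $A$ or $R$. So both $m_x(E)$ and $n_\s(F)$ may be conditioned on $(x,\s)$. Their difference is
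\[
\Pr_{T=1}(A\in E,\B\notin F,R{=}1\mid x,\s)-\Pr_{T=1}(A\notin E,\B\in F,R{=}1\mid x,\s).
\]
By the state constraints on $A$ and $\B$, both terms are sums over contexts in $\WW$. The difference is therefore identifiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
\emph{Construction.} We write $L^\perp$ as the projection, onto the first $n$ coordinates, of the real solutions of a system of equations $\zeta_i+\zeta_j=\zeta_k$ with distinct $i,j,k$. To do so, note that the pair $\zeta_i+\zeta_o=\zeta_j$, $\zeta_j+\zeta_o=\zeta_i$ expresses $\zeta_i=\zeta_j$ and $\zeta_o=0$. With copies, zero and repeated addition, we can express any homogeneous linear equation with integer coefficients.

Give $S$ one state for each unknown. For each equation $\zeta_i+\zeta_j=\zeta_k$, give $X$ a state $x$ with links
\[
(x,i,\{1\},\{1\}),\qquad(x,j,\{2\},\{1\}),\qquad(x,k,\{1,2\},\{1\}).
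\]
For each $i\le n$, give $X$ a further state $x_i$ with the link $(x_i,i,\{1\},\{1\})$.

\emph{Contrasts in $L$ are identifiable.} By Lemma~\ref{lem:link} and the additivity of $m_x$, the numbers $\zeta_s=\Delta n_s(\{1\})$ solve the system. Equation~\eqref{eq:q} gives $\Delta q_i=(\gamma_1-\gamma_0)\zeta_i$, so $\Delta q\in L^\perp$.

\emph{Other contrasts are not.} Take any model with positive CPTs and $\gamma_1\ne\gamma_0$; this excludes a set of measure zero. Following \citet{BP97}, replace $U$ by the vector of responses
\[
\bigl((A_x)_x,\ (B_s)_s,\ (T_\w)_{\w\notin\WW},\ (R_t)_t\bigr),
\]
drawn independently from the corresponding CPT rows given the old $U$. Each of $A,B,T,R$ now copies the response selected by its observed parents, except that $T$ keeps its old CPT on $\WW$. This preserves the constraints, $\Pr(\V)$ and $q$. The distribution $\mu$ of the response vector is positive, and $\Pr(\V)$ and $m_x$ are linear in $\mu$.

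Let $\zeta$ be any solution of the system. Choose numbers $\delta_x(1),\delta_x(2)$ such that $\sum_{a\in E}\delta_x(a)=\zeta_s$ for every link $(x,s,E,\{1\})$. The equations make this possible. Next choose a signed measure $\nu_0$ on the responses of $A$ and $B$ such that, for every link and $a\in\{1,2\}$,
\begin{gather*}
\nu_0(A_x{=}a)=\delta_x(a),\qquad\nu_0(B_s{=}1)=\zeta_s,\\
\nu_0(A_x{=}a,B_s{=}1)=\delta_x(a)\,\mathbf 1[a\in E].
\end{gather*}
Such a measure exists because each pair $(x,s)$ has at most one link and the indicators of these events are linearly independent. Subtraction gives $\nu_0(A_x{=}a,B_s{=}0)=0$ for $a\in E$, and $\nu_0(A_x{=}0,B_s{=}1)=0$. Hence
\begin{equation}
\nu_0(A_x{=}a,B_s{=}b)=0\qquad\text{for all }(x,s,a,b)\in\WW.
\label{eq:null}
\end{equation}

Fix a state $t_0\ne1$ of $T$. Let $\nu$ be the product of $\nu_0$, the point masses $T_\w=t_0$, the point masses $R_t=0$ for $t\ne1$, and the signed measure with mass $+1$ at $R_1=1$ and $-1$ at $R_1=0$. The total mass of $\nu$ is zero, so $\mu+\eta\nu$ is a distribution for small $\eta$.

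This perturbation does not change $\Pr(\V)$. An observed instantiation with $T\ne1$ does not involve $R_1$, so the two signs cancel. One with $T=1$ and $\w\notin\WW$ requires $T_\w=1$, where $\nu$ has no mass. One with $T=1$ and $\w\in\WW$ is unaffected by Equation~\eqref{eq:null}. On the other hand, $m_{x_i}(\{1\})=\mu(A_{x_i}{=}1,R_1{=}1)$ changes by $\eta\zeta_i$. So the given model has twins in every direction of $L^\perp$.
\end{proof}

For Theorem~\ref{thm:algebraic} we encode polynomial equations. The method follows the universality theorem of \citet{Mn88}; see \citet{Bo22} for its use with conditional independence.

\begin{lemma}
\label{lem:system}
Let $L\subseteq\RR^n$ have a real algebraic basis. There is a finite system of equations of the forms $\xi_k=1-\xi_i$ and $\xi_k=\xi_i\xi_j$, in unknowns $\xi_1,\dots,\xi_N\in(0,1)$, with the following properties. One unknown $\xi_o$ equals $\frac12$ in every solution. A vector $(\xi_1,\dots,\xi_n)\in(0,1)^n$ extends to a solution iff $(\xi_i-\frac12)_{i\le n}\in L^\perp$.
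\end{lemma}

\begin{proof}
The equation $\xi_o=1-\xi_o$ gives the constant $\frac12$. Two unknowns are made equal by giving them a common complement. The equations
\[
b=(1-a)d,\qquad 1-c=(1-a)(1-d),
\]
with a new unknown $d$, force $c=a+b$. They are solvable whenever $a+b<1$. So we can form products, sums below one, and all dyadic constants in $(0,1)$.

Let $r\in(0,1)$ be algebraic. Scale an integer polynomial with root $r$ to the form $p^+-p^-$, where $p^+$ and $p^-$ are nonzero and each has nonnegative dyadic coefficients summing to less than one. Choose dyadic numbers $0<l<r<h<1$ that isolate this root. The equations $p^+(\xi)=p^-(\xi)$, $\xi=h\xi'$ and $l=\xi\xi''$ are solvable in $(0,1)$ exactly when $\xi=r$. So all algebraic constants in $(0,1)$ are available.

Finally, scale each basis vector $c$ of $L$ by a rational number so that $\sum_i|c_i|<1$. Put $\chi_i=\xi_i$ if $c_i>0$ and $\chi_i=1-\xi_i$ if $c_i<0$. The condition $\sum_ic_i(\xi_i-\frac12)=0$ becomes
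\[
\sum_{c_i\ne0}|c_i|\,\chi_i=\sum_{c_i\ne0}|c_i|\,(1-\chi_i),
\]
and both sides can be formed as above.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algebraic}]
Clearly (iii) implies (i).

\emph{(i) implies (ii).} Let $q$ be the vector of effects, and let $D$ be the span of $\Delta q$ over all twins whose CPT entries are real algebraic. Then $L\subseteq D^\perp$, and $D^\perp$ has a real algebraic basis. Suppose some vector $c$ of this basis is not in $L$. Then, for some finite state sets, there are twins with $c\cdot\Delta q\ne0$. For these state sets, this is a finite system of polynomial equations and inequalities in the CPT entries, with real algebraic coefficients. Such a system has a real algebraic solution whenever it has a real one \citep{T51}. This contradicts $c\in D^\perp$. Hence $L=D^\perp$.

\emph{(ii) implies (iii): construction.} Take the system of Lemma~\ref{lem:system}, and give $S$ and $S'$ the states $0,1,\dots,N$. For each item in the following table, give $X$ a new state $x$ with the two links shown. We omit $x$ from the links.
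\[
\begin{array}{lll}
\text{item}&\text{first link}&\text{second link}\\ \hline
\text{unknown }\xi_i&((i,0),\{1\},\{B{=}1\})&((0,i),\{1\},\{B'{=}1\})\\
\xi_k=1-\xi_i&((k,0),\{1\},\{B{=}1\})&((0,i),\{1\},\{B'{=}0\})\\
\xi_k=\xi_i\xi_j&((k,0),\{1\},\{B{=}1\})&((i,j),\{1\},\{B{=}B'{=}1\})\\
x_i\ (i\le n)&((i,0),\{1,2\},\{B{=}1\})&((0,o),\{2\},\{B'{=}1\})
\end{array}
\]
The system has a solution in $(0,1)^N$, so $k\ne i$ in every product equation. Therefore the two links of any state $x$ use different states of $S$ and different states of $S'$.

\emph{Every $\Delta q$ lies in $L^\perp$.} Fix twins. Let $\beta_s=\Pr(B{=}1\mid S{=}s)$ and $\beta'_s=\Pr(B'{=}1\mid S'{=}s)$. These numbers are shared by the twins and lie in $(0,1)$. Let $g=\Pr_{T=1}(R{=}1)$. In $G_2$, the variables $B,B',R$ are mutually independent given $\s$ under the intervention $T{=}1$. So Lemma~\ref{lem:link} becomes
\[
\Delta m_x(E)=\Delta g\cdot\Pr(F\mid\s),
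\]
where $B$ and $B'$ are independent with means $\beta_s$ and $\beta'_{s'}$. Subtracting the two links of $x_i$ and using Equation~\eqref{eq:q} gives
\[
\Delta q_i=(\gamma_1-\gamma_0)\,\Delta g\,(\beta_i-\beta'_o).
\]
If $\Delta g=0$, then $\Delta q=0$. Otherwise, the first three rows of the table give $\beta_i=\beta'_i$, $\beta_k=1-\beta'_i$ and $\beta_k=\beta_i\beta'_j$, respectively. Thus $(\beta_1,\dots,\beta_N)$ solves the system and $\beta'_o=\frac12$. Lemma~\ref{lem:system} gives $\Delta q\in L^\perp$.

\emph{The vectors $\Delta q$ span $L^\perp$.} Fix a solution $\xi$ and put $\xi_0=\frac12$. Let $X,S,S'$ be uniform. Let $H=(H_0,\dots,H_N)$ and $H'=(H'_0,\dots,H'_N)$ consist of independent bits, where $H_s$ and $H'_s$ have mean $\xi_s$. Set $B=H_S$ and $B'=H'_{S'}$.

For a link $\ell=(x,(s,s'),E,F)$, let $I_\ell$ be the indicator of $(H_s,H'_{s'})\in F$, and let $p_\ell\in(0,1)$ be its mean. For each $x$, choose a real vector $\delta_x=(\delta_x(0),\delta_x(1),\delta_x(2))$ that sums to one and satisfies $\sum_{a\in E}\delta_x(a)=p_\ell$ for both links of $x$. In the first three rows of the table, the two links have the same mean $p$, and we take $\delta_x=(1-p,p,0)$. In the last row, we take $\delta_{x_i}=(1-\xi_i,\ \xi_i-\frac12,\ \frac12)$. Define the following functions of $(H,H')$:
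\[
\kappa_\ell(a)=\begin{cases}\delta_x(a)\,I_\ell/p_\ell&a\in E,\\ \delta_x(a)\,(1-I_\ell)/(1-p_\ell)&a\notin E,\end{cases}
\qquad
\kappa_x=\kappa_{\ell_1}+\kappa_{\ell_2}-\delta_x,
\]
where $\ell_1,\ell_2$ are the links of $x$. Each $\kappa_\ell$ sums to one over $a$ and has mean $\delta_x$, so the same holds for $\kappa_x$. The two links read disjoint bits, so the mean of $\kappa_x$ given the two bits of either link $\ell$ is $\kappa_\ell$. Therefore the function
\[
\bar\kappa(\w)=\mathbb E\bigl[\kappa_x(a)\mid H_s{=}b,\,H'_{s'}{=}b'\bigr],\qquad\w=(x,s,s',a,b,b'),
\]
vanishes on $\WW$.

For small $\eta$, let $U\in\{+1,-1\}$ with $\Pr(u)=\frac12+u\eta$, and set
\[
\theta_{a\mid x,u,H,H'}=\frac{\frac16+u\eta\,\kappa_x(a)}{\frac12+u\eta}.
\]
This is a valid CPT. Summing out $U$ leaves $A$ uniform given $(X,H,H')$, so $\Pr(\W)$ is positive and does not depend on $\eta$. Moreover,
\[
\Pr(u\mid\w)=\tfrac12+3u\eta\,\bar\kappa(\w).
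\]
Let $T$ be binary with $\theta_{T=1\mid\w,u}=1/(4\Pr(u\mid\w))$. This lies in $(0,1)$ for small $\eta$. It equals $\frac12$ on $\WW$, so all CSIs on $T$ hold. Let $R$ indicate $U=+1$ when $T=1$, and be a fair coin otherwise. Since $\Pr(T{=}1,u\mid\w)=\frac14$ for both $u$, the pair $(T,R)$ is uniform given $\w$. Finally, let $Y$ be binary with $\gamma_0=\frac14$ and $\gamma_1=\frac34$.

The distribution $\Pr(\V)$ is positive and does not depend on $\eta$, so these models are twins. However,
\[
m_{x_i}(\{1\})=\Pr(A{=}1,U{=}{+1}\mid x_i)=\tfrac16+\eta\,(\xi_i-\tfrac12).
\]
Comparing $\eta$ with $0$ gives $\Delta q=\frac\eta2(\xi_i-\frac12)_{i\le n}$. By Lemma~\ref{lem:system}, these vectors span $L^\perp$ as $\xi$ ranges over the solutions.
\end{proof}

\end{document}
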